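\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\renewcommand{\abstractname}{Summary}
\newcommand{\mis}{\mathit{mistakes}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sparse Superposition Codes with Bernoulli Dictionary Attain the Optimal Size Exponent among All Dictionaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse superposition codes achieve the capacity of the Gaussian channel with a random dictionary of polynomial size, whose entries may be Gaussian (Joseph and Barron, 2012), Bernoulli or binomial (Takeishi et al., 2014, 2025). We determine how small the dictionary can be when it is designed freely. Fix a signal-to-noise ratio $v$ and a rate of $R$ nats below capacity, with an average power constraint and no outer code. Among all dictionaries with $n$ rows and at most $n^{1+a}$ columns, the best probability of correct decoding is $\exp(-n^{1-aE+o(1)})$, where $E$ is an explicit function of $v/(2R)$. Hence the block error probability can vanish if $a>1/E$, and tends to one for every dictionary if $a<1/E$. The converse rests on an exact inequality: the probability of decoding a superposition correctly is at most the product of the probabilities for its sections sent alone. The optimal exponent is attained by the Bernoulli dictionary with maximum likelihood decoding, and by a band-diagonal version of it with polynomial-time decoding.
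\end{abstract}

\section{Introduction}
A sparse superposition code (SS code) is specified by a matrix, the dictionary, whose columns are divided into $L$ sections of size $M$. A codeword is the sum of one column from each section. Joseph and Barron proved that these codes achieve the capacity of the additive white Gaussian noise (AWGN) channel, both with maximum likelihood decoding \cite{JB1} and with an efficient decoder \cite{JB2}. In their analysis $M=L^a$ for a constant $a$, the section size rate, so that a code of length $n$ has $n^{1+a+o(1)}$ columns.

The cost of storing the dictionary depends on the number of bits per entry and on the number of columns. Takeishi, Kawakita and Takeuchi reduced the first to one bit by using a Bernoulli dictionary \cite{T1,T2}. Takeishi and Takeuchi \cite{T3} extended this to binomial dictionaries, for which more bits per entry give a better error bound. All these results concern random dictionaries and assume a sufficient condition on $a$. They leave open how many columns are necessary, and whether a carefully designed real-valued dictionary could be much smaller than a random binary one.

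In this paper, we answer both questions at the level of the exponent, for block error probability without an outer code. For signal-to-noise ratio $v$ and a fixed rate $R$ below capacity, put
\begin{equation}\label{eq:E}
s=\frac{v}{2R},\qquad
E(s)=\begin{cases}(\sqrt s-1)^2,&1\le s\le4,\\ s/2-1,&s\ge4,\end{cases}
\qquad a^*=\frac1{E(s)}.
\end{equation}
If $a<a^*$, the block error probability tends to one for every dictionary with at most $n^{1+a}$ columns. This allows any entries, any section sizes, any allocation of the average power and any decoder. If $a>a^*$, the smallest block error probability is $n^{1-a/a^*+o(1)}$, and the Bernoulli dictionary attains this exponent. So does every dictionary with i.i.d.\ centered sub-Gaussian entries, including the asymmetric discrete ones asked about in \cite{T3}. With a band-diagonal dictionary, the same exponent is attained in polynomial time.

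The main difficulty is the converse. If all sections but one are revealed to the decoder, classical bounds \cite{SGB,Gal} show that the remaining section is in error with probability at least $M^{-E(s)-o(1)}$. This tends to zero whenever $M\to\infty$, so it gives no bound on $a$. One has to show that the errors of the $L$ sections accumulate, although the designer may correlate them in any way. We prove an inequality, valid at every finite length, which says that they accumulate at least as fast as if they were independent.

The closest earlier converse that we know is due to Ravi and Koch \cite{RK}, who studied the Gaussian multiple access channel with a growing number of users. They showed that no positive rate per unit energy is achievable when the number of users is of larger order than $n/\ln n$, and that the single-user rate is achievable when it is of smaller order. For SS codes with equal sections, this says that $\ln M$ must be at least of order $\ln n$, without identifying the constant. Our result gives the constant, and it also settles their problem at the critical order $n/\ln n$.

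Section~2 reviews SS codes. Section~3 states the main theorem and proves the converse, and Section~4 proves achievability. Section~5 gives three consequences, and Section~6 evaluates $a^*$ numerically.

Rates are measured in nats. We write $Q$ for the upper tail of the standard Gaussian distribution and $\varphi$ for the standard Gaussian density on $\mathbb R^n$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(n^{-A})$ for every fixed $A$.

\section{Review of SS codes}
We recall the setting of \cite{JB1}, in a form that allows an arbitrary dictionary.

\subsection{Problem Setting}
The channel maps an input $c\in\mathbb R^n$ to $Y=c+Z$. We scale the noise $Z$ to have density $\varphi$. Messages are equally likely. The average power $\frac1n\mathbb E\|c\|^2$, where the expectation is over the messages, is constrained to be at most $v$. The capacity is $C=\frac12\ln(1+v)$. Throughout, $0<R<C$, which implies $s>1$ in \eqref{eq:E}.

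\subsection{Encoding}
A dictionary $X\in\mathbb R^{n\times N}$ consists of $L$ sections. Section $\ell$ has $M_\ell\ge2$ columns $x_{\ell1},\dots,x_{\ell M_\ell}$, so that $N=\sum_\ell M_\ell$. A message is a sequence $J=(J_1,\dots,J_L)$ with $1\le J_\ell\le M_\ell$, and its codeword is
\[
c=\sum_{\ell=1}^Lx_{\ell J_\ell}=X\beta ,
\]
where $\beta\in\{0,1\}^N$ indicates the chosen columns. The rate is $\frac1n\sum_\ell\ln M_\ell$.

Let $\bar x_\ell$ be the mean of the columns of section $\ell$, and define its variance by $V_\ell=M_\ell^{-1}\sum_j\|x_{\ell j}-\bar x_\ell\|^2$. Since the $J_\ell$ are independent, the power constraint gives
\begin{equation}\label{eq:power}
\sum_\ell V_\ell=\mathbb E\|c-\mathbb Ec\|^2\le nv .
\end{equation}

\subsection{Performance of Maximum Likelihood Decoding}
The maximum likelihood decoder outputs a message $\hat\beta$ that minimizes $\|Y-X\hat\beta\|$. Let $P_c(X)$ be the probability that $\hat\beta=\beta$ for the fixed dictionary $X$. No decoder does better, and $1-P_c(X)$ is the block error probability. For any decoder, $\mis$ denotes the number of sections decoded wrongly. The earlier results have the following qualitative form.

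\begin{theorem}[Joseph and Barron 2012; Takeishi et al.\ 2014, 2019, 2025]\label{thm:old}
Let all sections have size $L^a$, where $a$ is at least the quantity $a_{v,L}$ defined in \cite{JB1}. Let the entries of $X$ be i.i.d.\ Gaussian, symmetric Bernoulli or symmetric binomial, with mean $0$ and variance $v/L$. For fixed $R<C$ and $\alpha_0>0$, the probability that maximum likelihood decoding gives $\mis\ge\alpha_0L$, averaged over $X$, is exponentially small in $n$.
\end{theorem}

In these works the remaining mistakes are removed by an outer Reed--Solomon code. Our proofs do not use Theorem~\ref{thm:old}.

\section{SS codes with arbitrary dictionary}

\subsection{Performance of the Best Dictionary}
The following is our main result. The number of sections, their sizes and their powers are all free.

\begin{theorem}\label{thm:main}
Fix $v>0$, $0<R<C$ and $a>0$. Let $P_c^*(n)$ be the supremum of $P_c(X)$ over all dictionaries with $n$ rows, at most $n^{1+a}$ columns, rate at least $R$ and average power at most $v$. Then, as $n\to\infty$,
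\begin{equation}\label{eq:main}
-\ln P_c^*(n)=n^{1-aE(s)+o(1)} .
\end{equation}
In particular, $P_c^*(n)\to0$ if $a<a^*$, and $1-P_c^*(n)=n^{1-a/a^*+o(1)}$ if $a>a^*$.
\end{theorem}

We prove the lower bound in \eqref{eq:main} in this section and the upper bound in Section~4. Let $\varepsilon_\ell$ be the error probability of section $\ell$ sent alone, that is, the smallest average error probability in estimating $J_\ell$ from $x_{\ell J_\ell}+Z$.

\begin{theorem}\label{thm:prod}
For every dictionary $X$,
\[
P_c(X)\le\prod_{\ell=1}^L(1-\varepsilon_\ell).
\]
\end{theorem}

Equality holds when the sections span mutually orthogonal subspaces, since the channel then splits into independent ones.

Theorem~\ref{thm:prod} cannot be obtained by looking only at errors in single sections. Correct decoding requires each transmitted column to beat its alternatives when all other sections are known. These $L$ events have probabilities $1-\varepsilon_\ell$, but their intersection can be far more likely than the product, for instance when the sections are nearly identical. The theorem shows that any such gain is lost to errors that involve several sections.

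To apply the theorem we need a lower bound on $\varepsilon_\ell$. The next lemma is the classical converse for the reliability function of the Gaussian channel without a bandwidth limit \cite[Chap.~8]{Gal}. We include a proof of the form we need, by the method of \cite{SGB}.

\begin{lemma}\label{lem:single}
For $s>1$ and $\eta>0$ there is $c_0>0$ with the following property. In any dimension, a section with $M\ge2$ columns and variance at most $2s\ln M$ has error probability at least $c_0M^{-E(s)-\eta}$ when sent alone.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:prod}}
For a finite family $A=(a_j)$ of vectors, repetitions allowed, and for $q>1$, define
\[
f_A(y)=\Bigl(\sum_j\varphi(y-a_j)^q\Bigr)^{1/q},\qquad S_q(A)=\int f_A(y)\,dy .
\]
As $q\to\infty$, $S_q(A)$ tends to $\int\max_j\varphi(y-a_j)\,dy$, which is $|A|$ times the probability of correct decoding for the code $A$. Let $A+B$ be the family of all $|A||B|$ pairwise sums. It suffices to prove
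\begin{equation}\label{eq:sub}
S_q(A+B)\le S_q(A)\,S_q(B),
\end{equation}
since we can then use induction on $L$, let $q\to\infty$ and divide by $\prod_\ell M_\ell$.

Write $f=f_B$ and $\psi=-\nabla\ln f$. The function $\ln f(y)+\|y\|^2/2$ is $1/q$ times the logarithm of a sum of exponentials of affine functions. It is therefore smooth and convex, with bounded gradient. Thus $\psi(y)-y$ is bounded, and
\begin{equation}\label{eq:onesided}
\ip{\psi(y)-\psi(y')}{y-y'}\le\|y-y'\|^2\qquad\text{for all }y,y'.
\end{equation}

We place $A$ in a second copy of $\mathbb R^n$ and rotate it into the first. For $0\le\theta\le\pi/2$ and $(y,z)\in\mathbb R^{2n}$, put
\[
F_j(y,z)=f(y-a_j\sin\theta)\,\varphi(z-a_j\cos\theta),\qquad
F=\Bigl(\sum_jF_j^q\Bigr)^{1/q},
\]
and let $G(\theta)=\iint F\,dy\,dz$. Then $G(0)=S_q(A)S_q(B)$ and $G(\pi/2)=S_q(A+B)$. We show that $G'\le0$.

Define the weights $w_j=(F_j/F)^q$, which sum to one, and the vectors
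\begin{align*}
u_j&=(a_j\cos\theta,\ -a_j\sin\theta),\\
h_j&=\nabla\ln F_j=\bigl(-\psi(y-a_j\sin\theta),\ a_j\cos\theta-z\bigr)
\end{align*}
in $\mathbb R^{2n}$. Let $\bar u=\sum_jw_ju_j$ and $\bar h=\sum_jw_jh_j$, and put
\[
\Gamma=\sum_jw_j\ip{u_j}{h_j}-\ip{\bar u}{\bar h}
=\frac12\sum_{j,k}w_jw_k\ip{u_j-u_k}{h_j-h_k}.
\]
From $\partial_\theta\ln F_j=-\ip{u_j}{h_j}$, we have
\[
\partial_\theta F=-F\bigl(\ip{\bar u}{\bar h}+\Gamma\bigr).
\]
From $\nabla F=F\bar h$ and $\nabla w_j=qw_j(h_j-\bar h)$, we have
\[
\operatorname{div}(F\bar u)=F\bigl(\ip{\bar u}{\bar h}+q\Gamma\bigr).
\]
The function $F$ has Gaussian decay uniformly in $\theta$, the $u_j$ are bounded, and the $h_j$ grow at most linearly. Hence we may differentiate under the integral, and the divergence integrates to zero. Adding the two identities gives
\begin{equation}\label{eq:Gprime}
G'(\theta)=(q-1)\iint F\,\Gamma\,dy\,dz .
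\end{equation}
Finally, let $0<\theta<\pi/2$ and $d=a_j-a_k$. Then
\begin{align*}
\ip{u_j-u_k}{h_j-h_k}
={}&\cos\theta\,\ip{d}{\psi(y-a_k\sin\theta)-\psi(y-a_j\sin\theta)}\\
&-\sin\theta\cos\theta\,\|d\|^2 .
\end{align*}
The two arguments of $\psi$ differ by $d\sin\theta$, so this is nonpositive by \eqref{eq:onesided}. Therefore $\Gamma\le0$, and \eqref{eq:sub} follows from \eqref{eq:Gprime}. \qed

\medskip
Up to scaling, the limit of $S_q$ is the Wills functional of convex geometry \cite{Vit}. Interpolating a smoothed maximum is a standard way to prove Gaussian comparison inequalities \cite{Cha}, and Mourtada \cite{Mou} proved that the Wills functional does not increase under contractions. Addition of $L$ vectors is a contraction only after division by $\sqrt L$, so that comparison theorem yields Theorem~\ref{thm:prod} with a loss of a factor $L$ in signal-to-noise ratio. Property \eqref{eq:onesided} is what avoids this loss. We do not know an earlier statement of \eqref{eq:sub} for general finite sets, although forms of it may be known in convex geometry.

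\subsection{Proof of Lemma \ref{lem:single}}
Translate the columns to have mean zero. Some two of them are within squared distance $8s\ln M$, so the error probability is at least $\frac2MQ(\sqrt{2s\ln M})$. It therefore suffices to treat large $M$.

Fix $s'>s$ and a positive integer $K$. Put $u=s'\ln M$ and $\lambda=\min\{1,4/s'\}$. By Markov's inequality, $M'\ge(1-s/s')M$ of the columns have squared norm at most $2u$. We consider only these columns. When $x_j$ is sent, give the decoder
\[
Y_1=\sqrt\lambda\,x_j+Z_1,\qquad Y_2=\sqrt{1-\lambda}\,x_j+Z_2,
\]
with independent standard Gaussian noises. It can reproduce the original observation as $\sqrt\lambda\,Y_1+\sqrt{1-\lambda}\,Y_2$.

Among any $K+1$ columns, the average squared distance is at most $4u(1+1/K)$, so some pair is at least this close. Given $Y_1=y_1$, one member of that pair has conditional error probability at least
\[
p=Q\Bigl(\sqrt{(1-\lambda)u(1+1/K)}\Bigr).
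\]
Hence the set $\mathcal L(y_1)$ of indices whose conditional error probability is below $p$ has at most $K$ elements. It follows that at least $M'/2$ indices satisfy $\mathbb P[j\in\mathcal L(Z_1)]\le2K/M'$. When such an index is sent, the Neyman--Pearson lemma gives
\[
\mathbb P[j\notin\mathcal L(Y_1)]\ge p'=Q\bigl(\sqrt{2\lambda u}-Q^{-1}(2K/M')\bigr).
\]
The average error probability is thus at least $pp'M'/(2M)$. Since $Q^{-1}(2K/M')\sim\sqrt{2\ln M}$ and $\lambda s'>1$, this equals $M^{-e+o(1)}$, where
\[
e=(\sqrt{\lambda s'}-1)^2+\tfrac12(1-\lambda)s'(1+1/K).
\]
As $K\to\infty$ and $s'\downarrow s$, we have $e\to E(s)$. \qed

\subsection{Proof of the Lower Bound in Theorem \ref{thm:main}}
Fix $s'>s$ and $\eta>0$, and let $X$ be any dictionary allowed in the theorem. By \eqref{eq:power},
\[
\sum_\ell V_\ell\le 2snR\le2s\sum_\ell\ln M_\ell .
\]
Hence the sections with $V_\ell\le2s'\ln M_\ell$ contribute at least $(1-s/s')nR$ to $\sum_\ell\ln M_\ell$. Each contributes at most $(1+a)\ln n$, so there are $\Omega(n/\ln n)$ of them. At most $n^{1-\eta}$ sections have more than $n^{a+\eta}$ columns, and we discard those. Applying Lemma~\ref{lem:single} to the rest, Theorem~\ref{thm:prod} gives
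\[
-\ln P_c(X)\ge\sum_\ell\varepsilon_\ell
=\Omega\Bigl(\frac n{\ln n}\,n^{-(a+\eta)(E(s')+\eta)}\Bigr),
\]
uniformly in $X$. Letting $s'\downarrow s$ and $\eta\downarrow0$ proves the lower bound. \qed

\section{SS codes with random dictionary}
In this section, we show that random dictionaries meet the converse. All sections have size $M$, and we consider any sequence of parameters with
\[
n\to\infty,\qquad\frac{\ln M}{\ln n}\to a>0,\qquad\frac{L\ln M}n\to R<C .
\]
Then $2^L=e^{o(n)}$, and the energy per section is
\[
W=\frac{nv}L=(2s+o(1))\ln M .
\]

\subsection{Method to Generate the Dictionary}
Let $\nu$ be a fixed sub-Gaussian distribution with mean $0$ and variance $1$. Examples are the Gaussian distribution and, after standardization, every nondegenerate distribution with finite support. The \emph{full dictionary} has independent entries $\sqrt{W/n}\,\xi$ with $\xi\sim\nu$. This includes the dictionaries of \cite{JB1,T1,T3}.

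The \emph{band dictionary} uses spatial coupling \cite{BK}, with the band pattern of \cite{RHV}. For positive integers $\omega$ and $\Lambda$, put
\[
b=\frac{v(\Lambda+\omega-1)}{\Lambda\omega},\qquad h=\frac1\omega\sum_{i=1}^\omega\frac1{1+ib}.
\]
If $\Lambda\to\infty$ and then $\omega\to\infty$, we have $h\to v^{-1}\ln(1+v)$, and so $sh\to C/R>1$. We fix $\omega$ and $\Lambda$ such that $sh>1$.

Divide the sections into $\Lambda$ groups whose sizes differ by at most one. Form $\Lambda+\omega-1$ blocks of $n_0=\lfloor n/(\Lambda+\omega-1)\rfloor$ rows each. A column in group $m$ has independent entries $\sqrt{W/(\omega n_0)}\,\xi$, $\xi\sim\nu$, in row blocks $m,\dots,m+\omega-1$, and zeros elsewhere. Different columns are independent. Both dictionaries have expected power $v$.

\subsection{Low-Complexity Decoding}
The decoder for the band dictionary has two stages. Let $D_m$ be the diagonal matrix with entries $1/(1+ib)$ on row block $m+i-1$, for $1\le i\le\omega$, and zeros elsewhere.

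\emph{First stage.} For $m=1,\dots,\Lambda$, let $\hat r_m$ be $Y$ minus the columns already selected in groups $1,\dots,m-1$. In each section of group $m$, select a column $x$ that maximizes $\ip x{D_m\hat r_m}$. This gives an estimate $\hat\beta$.

\emph{Second stage.} Repeat the following $\lceil\log_2L\rceil+1$ times. Compute
\begin{equation}\label{eq:iht}
\hat\beta+W^{-1}X^T(Y-X\hat\beta),
\end{equation}
and replace $\hat\beta$ by the vector that indicates a largest entry of \eqref{eq:iht} in each section.

The decoder uses $O(nN\ln L)$ arithmetic operations. The first stage is a successive decoder in the spirit of \cite{JB2}, and the second is iterative hard thresholding \cite{BD}. Refining a rough estimate in this way is also a known route to exact support recovery in sparse regression \cite{NT}.

\subsection{Performance of the Two Decoders}

\begin{theorem}\label{thm:ach}
Fix $v$, $R<C$, $a>0$ and $\nu$ as above. Consider either
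\begin{enumerate}
\item[(i)] the full dictionary with maximum likelihood decoding, or
\item[(ii)] the band dictionary with the two-stage decoder.
\end{enumerate}
Then, uniformly in the transmitted message,
\[
\mathbb E[\mis]\le n^{1-aE(s)+o(1)},
\]
where the expectation is over the dictionary and the noise.
\end{theorem}

The proof uses four lemmas, in which the message $J$ is fixed. The first is the usual restricted isometry property \cite{BDDW}. Here $X_S$ denotes the submatrix with columns in $S$.

\begin{lemma}\label{lem:rip}
For either dictionary and any $\eta\in(0,1]$, there is $\epsilon_0>0$ such that, with $k=\lfloor\epsilon_0L\rfloor$, w.o.p.
\begin{equation}\label{eq:rip}
\|W^{-1}X_S^TX_S-I\|_{\rm op}\le\eta\qquad\text{for all $S$ with }|S|\le k .
\end{equation}
\end{lemma}

Put $g_{\ell j}=\ip Z{x_{\ell j}}$. For $0<\eta<1/8$, call section $\ell$ \emph{weak} if
\[
g_{\ell j}-g_{\ell J_\ell}\ge(1-4\eta)W\qquad\text{for some }j\ne J_\ell .
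\]

\begin{lemma}\label{lem:weak}
Given any dictionary that satisfies \eqref{eq:rip}, each section is weak with probability at most $M^{-E(s)+O(\eta)+o(1)}$. The constant in $O(\eta)$ depends only on $s$.
\end{lemma}

The last two lemmas show that both decoders come close to the message.

\begin{lemma}\label{lem:ml}
In case (i), for every $\epsilon>0$, w.o.p.\ $\mis\le\epsilon L$.
\end{lemma}

\begin{lemma}\label{lem:first}
In case (ii), for every $\epsilon>0$, w.o.p.\ the first stage makes at most $\epsilon L$ mistakes.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:ach}}
Fix $0<\eta<1/8$, take $\epsilon_0$ and $k$ from Lemma~\ref{lem:rip}, and let $w$ be the number of weak sections. We claim that w.o.p.\ both \eqref{eq:rip} and
\begin{equation}\label{eq:claim}
\mis=O(w\ln n)
\end{equation}
hold. By Lemma~\ref{lem:weak}, this gives $\mathbb E[\mis]\le LM^{-E(s)+O(\eta)+o(1)}$, and the theorem follows because $\eta$ is arbitrary.

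\emph{Case (i).} Let $t=\mis$. By Lemma~\ref{lem:ml}, we may assume $2t\le k$. Under \eqref{eq:rip}, each $g_{\ell j}$ is Gaussian with variance at most $2W$, so w.o.p.\ all $|g_{\ell j}|\le W\ln n$. The inequality $\|Y-X\hat\beta\|\le\|Z\|$ then gives
\begin{align*}
(1-\eta)tW&\le\tfrac12\|X(\hat\beta-\beta)\|^2\le\ip Z{X(\hat\beta-\beta)}\\
&\le(1-4\eta)tW+2wW\ln n .
\end{align*}
Hence $3\eta t\le2w\ln n$, which proves \eqref{eq:claim}.

\emph{Case (ii).} If $w>k/6$, then $\mis\le L=O(w)$. So assume $w\le k/6$. Suppose that a round of the second stage starts with $t\le k/3$ mistakes. By Lemma~\ref{lem:first}, this holds w.o.p.\ for the first round. The vector \eqref{eq:iht} equals
\[
\beta+W^{-1}X^TZ+\Delta,\qquad\Delta=(I-W^{-1}X^TX)(\hat\beta-\beta).
\]
In a section that is not weak, the transmitted entry of $\beta+W^{-1}X^TZ$ exceeds the others by more than $4\eta$. Such a section is decoded correctly unless it contains an entry of $\Delta$ of magnitude at least $2\eta$.

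There are at most $t/2$ such entries. This is clear if $t=0$. Otherwise, suppose that $S$ is a set of $\lfloor t/2\rfloor+1$ of them. The union of $S$ and the support of $\hat\beta-\beta$ has size at most $3t\le k$, so \eqref{eq:rip} gives
\[
4\eta^2|S|\le\|\Delta_S\|^2\le\eta^2\|\hat\beta-\beta\|^2=2\eta^2t,
\]
a contradiction.

The round therefore ends with at most $w+t/2\le k/3$ mistakes. After all rounds, there are at most $2w+\frac12$ mistakes, hence at most $2w$. \qed

\subsection{Proofs of Lemmas \ref{lem:rip} and \ref{lem:weak}}
For a fixed unit vector $u\in\mathbb R^N$, the quantity $\|Xu\|^2/W$ has mean $1$. It is a sum of $n$ independent variables of sub-exponential norm $O(1/n)$. By Bernstein's inequality \cite{Ver}, it differs from $1$ by more than $\eta/2$ with probability at most $2e^{-c_1n}$, for some $c_1>0$ that does not depend on $u$.

For each support of size $k$, take a $1/4$-net of the unit sphere with at most $9^k$ points. The norm in \eqref{eq:rip} is at most twice the largest deviation on these nets. They contain at most $(9N)^k=e^{O(\epsilon_0n)}$ points in total, so a small $\epsilon_0$ gives Lemma~\ref{lem:rip}.

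For Lemma~\ref{lem:weak}, drop the index $\ell$, and put $\theta=\max\{1/2,1/\sqrt s\}$ and $\kappa=\theta^2+(1-\theta)^2$. Note that $s\kappa-1=E(s)$. If $s<4$, then
\[
\mathbb P[g_J\le-(1-\theta)W]\le\exp\Bigl\{-\frac{(1-\theta)^2W}{2(1+\eta)}\Bigr\}=M^{-E(s)+O(\eta)+o(1)} .
\]
If $s\ge4$, then $2\theta-1=0$. In both cases we may thus assume that $(2\theta-1)g_J\ge-(2\theta-1)(1-\theta)W$. If the section is weak, some $j\ne J$ then satisfies
\[
\theta g_j-(1-\theta)g_J=\theta(g_j-g_J)+(2\theta-1)g_J\ge(\kappa-4\eta)W .
\]
The left side is a centered Gaussian variable, with variance at most $(1+\eta)\kappa W$ by \eqref{eq:rip}. A union bound over $j$ gives probability at most $M^{1-s\kappa+O(\eta)+o(1)}$. \qed

\subsection{Proof of Lemma \ref{lem:ml}}
As in \cite{T1,T3}, we use the fact that a sum of many columns is nearly Gaussian. A truncation replaces their pointwise comparison of densities, so $\nu$ need not be symmetric.

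Let $\gamma=\epsilon(C-R)/4$. Choose $B$ such that a centered Gaussian variable $G$ of any variance $\tau\in[1,1+v]$ satisfies $\mathbb E\min\{G^2,B\}\ge(1-\gamma)\tau$. For a set $T$ of $\alpha L$ sections with $\alpha\ge\epsilon$, put
\[
\tau=1+\alpha v,\qquad r_T=Z+\sum_{\ell\in T}x_{\ell J_\ell}.
\]
By the central limit theorem, a coordinate of a sum of $\alpha L$ columns is within $o(1)$ of the centered Gaussian law of variance $\alpha v$ in the bounded Lipschitz metric, uniformly in $\alpha\ge\epsilon$. Hoeffding's inequality and a union bound over the $2^L$ sets show that w.o.p.
\[
\sum_{i=1}^n\min\{r_{T,i}^2,B\}\ge(1-2\gamma)n\tau\qquad\text{for all such }T .
\]
Also, w.o.p.\ $\|Z\|^2\le(1+2\gamma)n$. We condition on a noise vector and transmitted columns with these two properties.

Consider a message that differs from $J$ exactly on $T$, and let $U$ be the sum of its columns in $T$. The vector $U$ is independent of the conditioning and has i.i.d.\ coordinates. Uniformly in $r\in\mathbb R$,
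\begin{align*}
\mathbb Ee^{-(r-U_1)^2/2}&\le\tau^{-1/2}e^{-r^2/(2\tau)}+o(1)\\
&\le\tau^{-1/2}\exp\Bigl\{-\frac{\min\{r^2,B\}}{2\tau}+o(1)\Bigr\}.
\end{align*}
The decoder can choose this message only if $\|r_T-U\|\le\|Z\|$. By Markov's inequality, this has probability at most
\[
e^{\|Z\|^2/2}\prod_{i=1}^n\mathbb Ee^{-(r_{T,i}-U_i)^2/2}
\le\exp\Bigl\{-n\Bigl(\tfrac12\ln(1+\alpha v)-2\gamma-o(1)\Bigr)\Bigr\}.
\]
For each $T$ there are at most $e^{n(\alpha R+o(1))}$ such messages. By concavity,
\[
\tfrac12\ln(1+\alpha v)-\alpha R\ge\alpha(C-R)\ge4\gamma .
\]
The total probability is therefore at most $e^{-2\gamma n+o(n)}$. \qed

\subsection{Proof of Lemma \ref{lem:first}}
Choose $\gamma\in(0,1/3)$ with $(1-3\gamma)^2sh>1+\gamma$, and let $\epsilon'>0$ be small. Let $r_m$ be $Y$ minus the \emph{transmitted} columns of groups $1,\dots,m-1$. Its coordinates are independent, centered and uniformly sub-Gaussian. Row block $m+i-1$ meets at most $i$ of the remaining groups, so the variance there is at most $1+ib+o(1)$. We call $\ip x{D_mr_m}$ the ideal score of a column $x$ in group $m$.

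First, consider the transmitted columns. Each has mean ideal score $Wh$. For a set $T$ of $\lceil\epsilon'L\rceil$ sections in group $m$, the total ideal score of their transmitted columns has mean $|T|Wh=\Omega(n)$. Written as a sum over rows, it has independent terms of bounded sub-exponential norm. By Bernstein's inequality and a union bound, w.o.p.\ it exceeds $(1-\gamma)|T|Wh$ for every $T$. Hence at most $\epsilon'L$ transmitted columns have ideal score at most $(1-\gamma)Wh$.

Second, consider the other columns, which are independent of $r_m$. W.o.p.\ we have $\|r_m\|_\infty\le\ln n$ and $\|D_mr_m\|^2\le(1+\gamma/2)\omega n_0h$. Given such an $r_m$, an ideal score is a linear combination of independent $\nu$-variables. Its coefficients are uniformly $o(1)$, and its variance is at most $(1+\gamma/2)Wh$. Since $\ln\mathbb Ee^{z\xi}\sim z^2/2$ as $z\to0$, the Chernoff bound shows that the score reaches $(1-3\gamma)Wh$ with probability at most
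\[
\exp\Bigl\{-\frac{(1-3\gamma)^2Wh}{2(1+\gamma)}\Bigr\}=o(1/M).
\]
These events are independent given $r_m$. So w.o.p.\ at most $\epsilon'L$ sections of group $m$ contain such a column.

Finally, we bound the effect of earlier mistakes. Assume \eqref{eq:rip} with $\eta=1$. Let $t_m$ be the number of mistakes in groups $1,\dots,m$, and put $K=8/(\gamma h)^2$. Suppose that $Kt_{m-1}<k$. Then $e_m=\hat r_m-r_m$ satisfies $\|e_m\|^2\le4Wt_{m-1}$. Apart from the $2\epsilon'L$ sections above, a section of group $m$ is decoded correctly unless one of its columns satisfies
\[
|\ip x{D_me_m}|\ge\gamma Wh .
\]
Any set $S$ of at most $k$ such columns obeys
\[
|S|(\gamma Wh)^2\le\|X_S^TD_me_m\|^2\le2W\|e_m\|^2,
\]
that is, $|S|\le Kt_{m-1}$. As $Kt_{m-1}<k$, there are at most $Kt_{m-1}$ such columns in all. Thus
\[
t_m\le(1+K)t_{m-1}+2\epsilon'L,\qquad t_0=0 .
\]
Since $K$ and $\Lambda$ are constants, a small enough $\epsilon'$ keeps $Kt_m<k$ for all $m$ and gives $t_\Lambda\le\epsilon L$. \qed

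\subsection{Proof of the Upper Bound in Theorem \ref{thm:main}}
Let $M=\lfloor n^a\rfloor$ and $L=\lceil nR/\ln M\rceil$. The rate is at least $R$, and $N\le n^{1+a}$ for large $n$. Draw either random dictionary with $v$ replaced by a slightly smaller $v'$ that still satisfies $R<\frac12\ln(1+v')$. By Markov's inequality, its average power is at most $v$ with probability at least $1-v'/v$.

Fix $\eta>0$ and take $v'$ close enough to $v$. By Theorem~\ref{thm:ach}, for large $n$ some realization $X$ meets the power constraint and has a mean number of mistakes $\bar t\le n^{1-aE(s)+\eta}$.

If $\bar t\le1/2$, then $-\ln P_c(X)\le-\ln(1-\bar t)\le2\bar t$. Otherwise, put $t=\lfloor2\bar t\rfloor$, so that $\mis\le t$ with probability at least $1/2$. At most $N^t$ messages differ from a given one in at most $t$ sections. Guessing uniformly among those around the decoder's output shows that $P_c(X)\ge\frac12N^{-t}$.

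In both cases $-\ln P_c(X)\le2\bar t\ln(2N)$. Since $\eta$ is arbitrary, Theorem~\ref{thm:main} is proved. \qed

\section{Consequences}

\subsection{Redundancy of the Outer Code}
When $a<a^*$ an outer code is unavoidable. An outer code is a subset of the messages. We say that it has redundancy $r$ if it contains a fraction $e^{-r}$ of them.

\begin{corollary}\label{cor:outer}
Let $a<a^*$ and $\eta>0$, and let $n$ be large. For every dictionary allowed in Theorem~\ref{thm:main}, an outer code with block error probability at most $1/2$ has redundancy at least $n^{1-a/a^*-\eta}$. For the dictionaries of Theorem~\ref{thm:ach}, some outer code of redundancy at most $n^{1-a/a^*+\eta}$ has vanishing block error probability on average over the dictionary.
\end{corollary}

\begin{proof}
A decoder for the outer code, applied to all messages, shows that $P_c(X)\ge e^{-r}/2$. The first claim then follows from \eqref{eq:main}. For the second, let $t=\lceil n^{1-a/a^*+\eta/2}\rceil$. A maximal set of messages that differ pairwise in more than $2t$ sections has redundancy at most $2t\ln N$, and it corrects $t$ mistakes. By Theorem~\ref{thm:ach}, $\mathbb P[\mis>t]\to0$.
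\end{proof}

\subsection{Exponential Power Allocation}
The efficient decoder of \cite{JB2} approaches capacity by giving section $\ell$ a power $v_\ell$ proportional to $e^{-2C\ell/L}$, with $\sum_\ell v_\ell=v$. Without an outer code this allocation is expensive, whatever the columns are.

\begin{corollary}\label{cor:exp}
Fix $R<C$ and $a<1/E(C/R)$. For every sequence of dictionaries with rate $R+o(1)$, equal section sizes $M=n^{a+o(1)}$ and variances $V_\ell\le nv_\ell$, we have $P_c(X)\to0$.
\end{corollary}

\begin{proof}
We have $Lv_L\to2C$. Hence, for any $s'>C/R$, a positive fraction of the sections satisfy $V_\ell\le2s'\ln M$. For $s'$ close to $C/R$, Lemma~\ref{lem:single} gives $\sum_\ell\varepsilon_\ell\to\infty$. Now apply Theorem~\ref{thm:prod}.
\end{proof}

The bound $1/E(C/R)$ diverges as $R\uparrow C$, whereas $a^*$ stays bounded.

\subsection{Multiple Access with Many Users}
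Regard each section as the codebook of a separate user. Then $1-P_c(X)$ is the probability that some user is decoded wrongly, which is the criterion of \cite{RK}. The next result covers the order of growth that separates their two regimes.

\begin{corollary}\label{cor:mac}
Let $L\sim\mu n/\ln n$ users, with $\mu>0$ fixed, share $n$ channel uses. Call $s$ achievable if there are codebooks of a common size $M=M(n)\ge2$, with every codeword of energy at most $2s\ln M$, for which $P_c(X)\to1$. The infimum of the achievable $s$ is the unique root $s_\mu>1$ of
\[
s=\frac{e^{2\rho}-1}{2\rho},\qquad\text{where }\rho=\frac\mu{E(s)} .
\]
Thus the capacity per unit energy is $1/(2s_\mu)$ nats.
\end{corollary}

\begin{proof}
The right side decreases continuously from $\infty$ to $1$ as $s$ runs over $(1,\infty)$, so the root is unique.

Let $s>1$ be achievable, and put $R_n=L\ln M/n$. Theorem~\ref{thm:prod} and Lemma~\ref{lem:single} give $LM^{-E(s)-\eta}\to0$ for every $\eta>0$. Hence $\liminf R_n\ge\rho$. The variance of the codeword is at most $2snR_n$, so Fano's inequality gives
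\[
(1-o(1))R_n\le\tfrac12\ln(1+2sR_n).
\]
Since $x^{-1}\ln(1+2sx)$ is decreasing, we obtain $2\rho\le\ln(1+2s\rho)$, that is, $s\ge s_\mu$.

Conversely, let $s>s'>s_\mu$. Choose $a>1/E(s')$ such that $R=\mu a$ satisfies $(e^{2R}-1)/(2R)<s'$. Then $R<C$ for $v=2s'R$. Apply Theorem~\ref{thm:ach} with $M=\lceil n^a\rceil$. The error probability tends to zero, and by Lemma~\ref{lem:rip} w.o.p.\ every column has energy at most $2s\ln M$.
\end{proof}

\section{Numerical Calculations}
Table~\ref{tab} evaluates \eqref{eq:E} at several signal-to-noise ratios, including the values $20$ and $100$ considered in \cite{T3}. These are asymptotic exponents and are not predictions for short codes.

\begin{table}[ht]
\centering
\begin{tabular}{c|ccccc}
$v$&1&7&15&20&100\\\hline
$a^*$ at $R=0.9C$&14.1&1.15&0.499&0.377&0.091\\
$a^*$ as $R\uparrow C$&24.7&1.44&0.586&0.438&0.102
\end{tabular}
\caption{The threshold section size rate for vanishing block error probability without an outer code.}
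\label{tab}
\end{table}

At $R=0.9C$, Corollary~\ref{cor:exp} shows that the exponential allocation needs $a>341$ for every $v$. The sufficient section size rate of \cite{JB1}, which was chosen for the criterion of Theorem~\ref{thm:old}, is about $5$ at $v=7$ and about $3$ at $v=15$, and it tends to $1$ as $v\to\infty$. In contrast, $a^*$ at capacity behaves like $2(\ln v)/v$. At high signal-to-noise ratio, the number of columns therefore needs to be only slightly more than linear in $n$.

\section{Conclusion}
For every fixed rate below capacity, under an average power constraint, we determined the exponent of the best decoding performance of SS codes with a given polynomial number of columns. Without an outer code, the threshold for reliable communication is $n^{1+a^*}$ columns. Neither finer entries nor a designed dictionary can lower this exponent, since the Bernoulli dictionary already attains it. Its band-diagonal version attains it with polynomial-time decoding. The boundary case $a=a^*$, the factors hidden in $n^{o(1)}$, and rates that approach $C$ with $n$ remain open.

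\begin{thebibliography}{99}

\bibitem{JB1}
A. Joseph and A. R. Barron, ``Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity,'' {\it IEEE Trans. Inf. Theory}, vol. 58, no. 5, pp. 2541--2557, 2012.

\bibitem{JB2}
A. Joseph and A. R. Barron, ``Fast sparse superposition codes have near exponential error probability for $R<\mathcal C$,'' {\it IEEE Trans. Inf. Theory}, vol. 60, no. 2, pp. 919--942, 2014.

\bibitem{T1}
Y. Takeishi, M. Kawakita, and J. Takeuchi, ``Least squares superposition codes with Bernoulli dictionary are still reliable at rates up to capacity,'' {\it IEEE Trans. Inf. Theory}, vol. 60, no. 5, pp. 2737--2750, 2014.

\bibitem{T2}
Y. Takeishi and J. Takeuchi, ``An improved analysis of least squares superposition codes with Bernoulli dictionary,'' {\it Japanese Journal of Statistics and Data Science}, vol. 2, pp. 591--613, 2019.

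\bibitem{T3}
Y. Takeishi and J. Takeuchi, ``Sparse superposition codes with binomial dictionary are capacity-achieving with maximum likelihood decoding,'' arXiv:2504.14262, 2025.

\bibitem{SGB}
C. E. Shannon, R. G. Gallager, and E. R. Berlekamp, ``Lower bounds to error probability for coding on discrete memoryless channels, I and II,'' {\it Information and Control}, vol. 10, 1967.

\bibitem{Gal}
R. G. Gallager, {\it Information Theory and Reliable Communication}, Wiley, 1968.

\bibitem{RK}
J. Ravi and T. Koch, ``Capacity per unit-energy of Gaussian many-access channels,'' {\it Proc. IEEE Int. Symp. Inf. Theory}, 2019.

\bibitem{Vit}
R. A. Vitale, ``The Wills functional and Gaussian processes,'' {\it Ann. Probab.}, vol. 24, no. 4, 1996.

\bibitem{Cha}
S. Chatterjee, ``An error bound in the Sudakov--Fernique inequality,'' arXiv:math/0510424, 2005.

\bibitem{Mou}
J. Mourtada, ``Universal coding, intrinsic volumes, and metric complexity,'' arXiv:2303.07279, 2023.

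\bibitem{BK}
J. Barbier and F. Krzakala, ``Approximate message-passing decoder and capacity achieving sparse superposition codes,'' {\it IEEE Trans. Inf. Theory}, vol. 63, no. 8, 2017.

\bibitem{RHV}
C. Rush, K. Hsieh, and R. Venkataramanan, ``Capacity-achieving spatially coupled sparse superposition codes with AMP decoding,'' {\it IEEE Trans. Inf. Theory}, vol. 67, no. 7, 2021.

\bibitem{BD}
T. Blumensath and M. E. Davies, ``Iterative hard thresholding for compressed sensing,'' {\it Appl. Comput. Harmon. Anal.}, vol. 27, no. 3, 2009.

\bibitem{NT}
M. Ndaoud and A. B. Tsybakov, ``Optimal variable selection and adaptive noisy compressed sensing,'' {\it IEEE Trans. Inf. Theory}, vol. 66, no. 4, 2020.

\bibitem{BDDW}
R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, ``A simple proof of the restricted isometry property for random matrices,'' {\it Constr. Approx.}, vol. 28, no. 3, 2008.

\bibitem{Ver}
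R. Vershynin, {\it High-Dimensional Probability}, Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
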